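# SPARSE ELLIPTIC CONTROL WITH BOUNDED CONTROLS AND PIECEWISE SMOOTH DATA: UNIFORM REGULARITY, CONVERGENCE RATES AND CHATTERING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Distributed tracking problems for −div(K∇·) with bounded controls, L¹-cost weight β ≥ 0 and Tikhonov weight α ≥ 0 are studied in any space dimension. We assume that K is piecewise Lipschitz, and that the control bounds and the source term generating the desired state are piecewise in H^σ for some σ > 0. We prove that the optimal controls are then bounded in H^s, for a small s > 0, uniformly in α and β. This gives algebraic convergence rates for the controls as α → 0 without a structural assumption or source condition on the unknown solution. Under a further explicit condition on the data, the actuator regions also converge at an algebraic rate. For the Laplacian with α = 0 and β > 0, we show that the actuator region has infinite perimeter at every nondegenerate junction with a singular arc. In particular, H^s cannot be replaced by BV.

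**KEYWORDS:** sparse optimal control, bang-bang control, singular arc, Tikhonov regularization, actuator placement, chattering.

## 1. Introduction

This paper is concerned with the regularity of sparse optimal controls when the quadratic control cost is small or absent. We consider

$$\left\{\begin{array}{l}\text{minimize }\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\\ \qquad\qquad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\ \text{subject to } Ay=u+f,\quad a\le u\le b\ \text{ a.e. in }\Omega.\end{array}\right.\tag{$\mathcal P$}$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and $A=-\operatorname{div}(K\nabla\,\cdot)$ with $K$ symmetric, bounded and uniformly positive definite. Further, $y_d,f\in L^2(\Omega)$, $a,b\in L^\infty(\Omega)$, $a\le0\le b$ and $\alpha,\beta\ge0$. We write $u=u_{\alpha,\beta}$ for the optimal control and $p$ for the adjoint state.

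Stadler [15] introduced $(\mathcal P)$ for the placement of actuators: devices are needed only on $\{u\ne0\}$. He works with small $\alpha>0$ as a substitute for the pure $L^1$-problem. His estimates deteriorate as $\alpha\to0$; for example, the Lipschitz constant of $\beta\mapsto u_{\alpha,\beta}$ in [15, Lemma 5] is of order $1/\alpha$. This leaves open how well the computed controls and actuator regions represent those of the limit problem.

Since the work of G. and D. Wachsmuth [18] and of Deckelnick and Hinze [8], such questions have been answered under the *structural assumption*

$$\big|\{\,\big||p|-\beta\big|\le\varepsilon\,\}\big|\le C\varepsilon^{\kappa}\tag{1}$$

on the adjoint state for $\alpha=0$. It also underlies second-order conditions for bang-bang controls [6]. However, (1) is a hypothesis on the unknown solution. It also excludes *singular arcs*, that is, sets of positive measure on which $|p|=\beta$. Variants that admit singular arcs combine a measure condition with a source condition [7, 19], and these again concern the solution. To our knowledge, no convergence rate for the controls has been derived from smoothness of the data alone.

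We derive such rates here. Put $u_d:=Ay_d-f$. Suppose that $K$ is piecewise Lipschitz and that $u_d,a,b$ are piecewise in $H^\sigma$ for some $\sigma>0$ (Assumption 1). The desired state may have jumps and need not be reachable. Our main result, Theorem 6, is the estimate

$$\int_{\{|p-c|\le\varepsilon\}}|u-u_d|\,dx\le C\varepsilon^\kappa\qquad\text{for all }c\in\mathbb R,\ \varepsilon>0,\tag{2}$$

with $C$ and $\kappa>0$ independent of $\alpha$ and $\beta$. With $s=\kappa/10$, it implies

$$\|u_{\alpha,\beta}\|_{H^s}\le C,\qquad \|u_{\alpha,\beta}-u_{\alpha',\beta'}\|_{L^2}\le C\big(|\alpha-\alpha'|^{s/4}+|\beta-\beta'|^{s/(4+s)}\big)$$

for all nonnegative parameters. Under an explicit condition on the data, it also yields (1), with some positive exponent, off the singular arcs. Our exponents are small, and we do not determine their optimal values.

We also show that this regularity has a limit. Let $A=-\Delta$, $\alpha=0$ and $\beta>0$. Wherever a singular arc ends inside a region in which $u_d$ and $b$ are continuous and $0<u_d<b$, the actuator region has infinite perimeter. For every reachable target satisfying these conditions throughout $\Omega$, this happens for all small $\beta$. Thus smooth data do not guarantee a placement by finitely many regular devices.

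The difficulty in proving (2) is that $p$ solves a fourth-order equation with a monotone nonlinearity. For second-order equations of this type, uniform regularity follows from the $L^1$-contraction of Brezis and Strauss [3], which rests on the maximum principle. Our substitute has two parts. The first is a decay argument in the spirit of the energy proofs of compact support by Bernis [2]. The second is a stopping-time argument, related to mean porosity [13] and to the passage from Caccioppoli and doubling inequalities to Muckenhoupt weights in [12]. Sublevel set estimates are known when a derivative or the Laplacian is bounded away from zero [5, 17], but here $A^2p$ may vanish and change sign. For regularity results on optimal sources in related problems, see the survey [4]. The perimeter result is an elliptic counterpart of Fuller's phenomenon and of the junction theorem of McDanell and Powers [11, 14, 20].

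In Section 2 we state the assumptions and derive the equation for $p$. Section 3 contains the proof of (2), and Section 4 its consequences. Section 5 treats junctions with singular arcs.

## 2. Optimality system and assumptions on the data

The following assumption is in force throughout.

**Assumption 1.** *There are $\sigma\in(0,1/2)$ and finitely many disjoint Lipschitz domains $\Omega_j\subset\Omega$, covering $\Omega$ up to a null set, such that $K$ is Lipschitz on each $\Omega_j$, $y_d\in H^1(\Omega_j)$, and*

$$a,\quad b,\quad u_d:=Ay_d-f\ \in H^\sigma(\Omega_j).$$

Here $Ay_d$ is computed separately on each $\Omega_j$. For $A=-\Delta$, the condition on $u_d$ holds if $y_d\in H^{2+\sigma}(\Omega_j)$ and $f\in H^\sigma(\Omega_j)$. Since $\sigma<1/2$, the extensions of $a,b,u_d$ by zero belong to $H^\sigma(\mathbb R^n)$.

We fix $M>0$ with $|a|,|b|\le M$. Constants $C$ may depend on the domains, $K$, $\sigma$, $M$ and the norms of the data, but never on $\alpha$ or $\beta$.

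Set $g(v):=\frac\alpha2v^2+\beta|v|$. Problem $(\mathcal P)$ has a unique solution, also for $\alpha=0$, because the controls are bounded and $A^{-1}$ is injective. With $p:=A^{-1}(y_d-y)$, the solution is characterized by the usual condition

$$u(x)\text{ minimizes }v\mapsto g(v)-p(x)v\text{ over }[a(x),b(x)]\quad\text{for a.e. }x.\tag{3}$$

From $|u|\le M$ we obtain $\|p\|_{H_0^1}\le C$. Moreover, $p\in H^2_{loc}(\Omega_j)$ and $A(y_d-y)=u_d-u$ in $\Omega_j$. Hence

$$\int Ap\,A\varphi\,dx=\int(u_d-u)\varphi\,dx\tag{4}$$

for all $\varphi\in H^2$ with compact support in $\Omega_j$.

For a cube $R$, we denote by $tR$ the concentric cube with $t$ times its side, and by $\langle v\rangle_R$ the mean of $v$ over $R$. We put

$$\|v\|_R:=\langle v^2\rangle_R^{1/2},\qquad \operatorname{osc}_Rv:=\|v-\langle v\rangle_R\|_R .$$

We call $R$ *interior* if its closure lies in some $\Omega_j$ and its side is at most $\min(1,1/L)$, where $L$ is a common Lipschitz constant for $K$ on the $\Omega_j$. After rescaling such a cube to unit size, $K$ has Lipschitz constant at most one.

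Two functions $p,\mu$ are *similarly ordered* if

$$(p(x)-p(x'))(\mu(x)-\mu(x'))\ge0$$

for all $x,x'$ outside a null set. We always discard that null set.

**Lemma 2.** *On each interior cube $R$ we can write $u-u_d=\mu-e$, where*

$$A^2p+\mu=e,\qquad \mu\in L^\infty(R)\text{ and }p\text{ are similarly ordered}.\tag{5}$$

*The values of $\mu$ lie in an interval of length $2M$, and*

$$\|e\|_R\le\operatorname{osc}_Ru_d+\operatorname{osc}_Ra+\operatorname{osc}_Rb.$$

*Proof:* Among the minimizers of $g(v)-p(x)v$ over $[-M,M]$, let $\xi(x)$ be the one closest to $u(x)$. Then $\xi$ and $p$ are similarly ordered. By (3) and convexity, $u$ is the projection of $\xi$ onto $[a,b]$.

Let $\tilde u$ be the projection of $\xi$ onto $[\langle a\rangle_R,\langle b\rangle_R]$. Then $\tilde u$ and $p$ are similarly ordered, and

$$|\tilde u-u|\le|a-\langle a\rangle_R|+|b-\langle b\rangle_R|.$$

Take $\mu:=\tilde u-\langle u_d\rangle_R$ and $e:=u_d-\langle u_d\rangle_R+\tilde u-u$, and use (4). ■

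## 3. Level sets of the adjoint state

In this section we prove (2). We first show that $u$ is close to $u_d$ on cubes where $p$ is nearly constant. We then show that the remaining cubes contain only a small part of $\{|p-c|\le\varepsilon\}$.

### 3.1. An energy estimate

Fix a smooth cutoff function $0\le\zeta\le1$ with compact support in the unit cube and equal to one on the concentric cube of side $2/3$. Let $\zeta_R$ be its rescaling to $R$.

**Lemma 3.** *Let (5) hold on an interior cube $R$ of side $\ell$. Let $c$ be a constant such that $w:=p-c$ satisfies $\langle\zeta_R^4\mu w\rangle_R\ge0$. With $N:=\|w\|_R+\ell^4\|e\|_R$, we have*

$$\ell\,\|\nabla p\|_{\frac23R}\le CN,\tag{6a}$$

$$|\langle\zeta_R^4\mu\rangle_R|\le C\ell^{-4}N,\tag{6b}$$

$$\langle\zeta_R^4\mu w\rangle_R\le C\ell^{-4}N^2.\tag{6c}$$

*Moreover, (6a) and (6b) always hold with $N=\operatorname{osc}_Rp+\ell^4\|e\|_R$. The constants depend only on $n$ and the ellipticity bounds of $K$.*

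*Proof:* By scaling we may take $\ell=1$. Put $X:=\|\zeta^2Aw\|_R$ and $Y:=\|\zeta\nabla w\|_R$. We have

$$A(\zeta^4w)=\zeta^4Aw-2K\nabla(\zeta^4)\cdot\nabla w+wA(\zeta^4),\qquad |A(\zeta^4)|\le C\zeta^2.$$

Testing (5) with $\zeta^4w$ therefore gives

$$X^2+\langle\zeta^4\mu w\rangle_R\le CX(Y+N)+N^2.$$

Integration by parts in $\int\zeta^2wAw$ gives $Y^2\le C(XN+N^2)$. By Young's inequality,

$$X^2+Y^2+\langle\zeta^4\mu w\rangle_R\le CN^2,$$

which proves (6a) and (6c). Testing (5) with $\zeta^4$ yields $|\langle\zeta^4\mu\rangle_R|\le\|e\|_R+CX$, and thus (6b).

For the last assertion choose $c=\int\zeta^4p\big/\int\zeta^4$. Then $\|w\|_R\le C\operatorname{osc}_Rp$, and

$$2\int\zeta^4\cdot\int\zeta^4\mu w=\iint\zeta^4(x)\zeta^4(x')(\mu(x)-\mu(x'))(p(x)-p(x'))\,dx\,dx'\ge0.\qquad■$$

### 3.2. Cubes on which the adjoint state is nearly constant

If $p$ oscillates little, (6b) shows that $\mu$ has a small weighted mean. The next lemma shows that this cannot be due to cancellation.

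**Lemma 4.** *Let $Q$ be a cube of side $r$ such that $3Q$ is interior, and let $\mu,e$ be given by Lemma 2 on $3Q$. If $0<\rho\le1$ and*

$$r^{-4}\operatorname{osc}_{3Q}p+\|e\|_{3Q}\le\rho,$$

*then $\langle|u-u_d|\rangle_Q\le C\sqrt\rho$.*

*Proof:* Scale to $r=1$ and put $\lambda:=\sqrt\rho$. It suffices to prove $\int_Q|\mu|\le C\lambda$. By (6b),

$$|\langle\zeta_{3Q}^4\mu\rangle_{3Q}|\le C\rho.\tag{7}$$

Since the range of $\mu$ has length at most $2M$, this also gives $|\mu|\le C$.

*Step 1: Thresholds.* Let $c_0:=\sup\{p(x):\mu(x)<0\}\in[-\infty,\infty]$. Then $p\le c_0$ on $\{\mu<0\}$ and $p\ge c_0$ on $\{\mu>0\}$. If $|c_0-\langle p\rangle_{3Q}|>\lambda$, Chebyshev's inequality shows that one of these two sets has measure at most $C\rho^2/\lambda^2=C\rho$. Then (7) gives $\int_Q|\mu|\le C\rho$.

We may thus assume that $w:=p-c_0$ satisfies $\mu w\ge0$ and $\|w\|_{3Q}\le2\lambda$. With a large constant $\Lambda$ to be fixed below, put

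$$d_\pm:=\inf\{\pm w(x):\pm\mu(x)>\Lambda\lambda\}\in[0,\infty].$$

After changing the signs of $w,\mu,e$ if necessary, we have $d:=d_+\ge d_-$. The ordering of $w$ and $\mu$ gives

$$|w|>d\ \Rightarrow\ |\mu|>\Lambda\lambda,\qquad\quad\mu>\Lambda\lambda\ \Rightarrow\ w\ge d.\tag{8}$$

Let $G$ be the set of $x\in Q$ such that $\|e\|_R\le\lambda$ for every cube $R$ centered at $x$ with side at most one. The weak maximal inequality, applied to $e^2$, gives $|Q\setminus G|\le C\rho$. It remains to bound $\int_G|\mu|$.

*Step 2: Decay.* Put $\ell_j:=2^{-j}$. Let $j_*$ be the first $j\ge0$ with $\lambda\ell_j^4\le d$, where $j_*=\infty$ if $d=0$. For $x\in G$, let $R_j$ be the cube with center $x$ and side $\ell_j$. We claim that, with $C_1:=48\cdot3^{n/2}$,

$$\|w\|_{R_j}\le C_1\lambda\ell_j^4\qquad\text{for all integers }0\le j\le j_*.\tag{9}$$

This holds for $j=0$. Suppose it holds for some $j<j_*$. On the unit cube $R$ centered at the origin, define

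$$W(z):=\frac{w(x+\ell_jz)}{\lambda\ell_j^4},\qquad V:=(|W|-1)_+ .$$

Since $d<\lambda\ell_j^4$, the first implication in (8) applies wherever $V>0$. Hence (6a) and (6c) give

$$\|\nabla V\|_{L^2(\frac23R)}\le CC_1,\qquad\|V\|_{L^1(\frac23R)}\le CC_1^2/\Lambda.$$

For every $t>0$ we have $\|V\|_{L^2}\le t\|\nabla V\|_{L^2}+C_t\|V\|_{L^1}$ on $\frac23R$. Consequently

$$\|W\|_{\frac12R}\le1+CtC_1+CC_tC_1^2/\Lambda.$$

Choose first $t$ small and then $\Lambda$ large, so that each term on the right is at most $C_1/48$. Then $\|W\|_{\frac12R}\le C_1/16$, which is (9) for $j+1$.

*Step 3: Conclusion.* By (9) and (6b),

$$|\langle\zeta_{R_j}^4\mu\rangle_{R_j}|\le C\lambda\qquad\text{for }j\le j_*.\tag{10}$$

We distinguish two cases.

- $d=0$: Letting $j\to\infty$ in (10) gives $|\mu|\le C\lambda$ at all Lebesgue points in $G$.
- $d>0$: Put $\ell:=\ell_{j_*}$ and $R:=R_{j_*}$. Since $d\ge\lambda\ell^4$, the second implication in (8) gives
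$$\mu_+\le\Lambda\lambda+\frac{\mu w}{\lambda\ell^4}.$$
By (9) and (6c), $\langle\zeta_R^4\mu_+\rangle_R\le C\lambda$. Together with (10), this yields $\int_{\frac23R}|\mu|\le C\lambda\ell^n$. The side $\ell$ does not depend on $x$. Divide $Q$ into cubes of side $\ell/4$. Each one that meets $G$ lies in such a cube $\frac23R$, and summation gives $\int_G|\mu|\le C\lambda$. ■

### 3.3. A subdivision rule

Let $Q$ be a dyadic cube of side $r$ such that $3Q$ is interior. Put

$$O(Q):=\operatorname{osc}_{3Q}p,\qquad\omega(Q):=\operatorname{osc}_{3Q}u_d+\operatorname{osc}_{3Q}a+\operatorname{osc}_{3Q}b.$$

We call $Q$

- *rough* if $\omega(Q)>r^{\sigma/2}$,
- *flat* if it is not rough and $O(Q)\le r^{4+\sigma/2}$,
- *regular* otherwise.

On a regular cube, $r^4\omega(Q)\le O(Q)$. Thus Lemmas 2 and 3 give

$$r\|\nabla p\|_{2Q}\le C\,O(Q).\tag{11}$$

Now fix a level $c\in\mathbb R$. With $\psi_0:=3^{-n/2}/8$ and an exponent $\tau\in(0,1/2]$, define

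$$T(Q):=\|p-c\|_{3Q},\qquad\psi(Q):=\min\Big(1,\frac{O(Q)}{\psi_0T(Q)}\Big),\qquad\Psi(Q):=\Big(\frac{T(Q)}{r^6}\Big)^{\tau}\psi(Q)^{1-\tau}.$$

If $T(Q)=0$, we set $\psi(Q)=1$. Since $T(Q)^2=O(Q)^2+(\langle p\rangle_{3Q}-c)^2$, we have

$$\psi(Q)<1\quad\Rightarrow\quad|\langle p\rangle_{3Q}-c|\ge\tfrac34T(Q).\tag{12}$$

**Lemma 5.** *There are $\tau\in(0,1/2]$ and an integer $m\ge2$, depending only on $n$ and the ellipticity bounds of $K$, with the following property. Every regular cube $Q$ of side $r$ can be divided into congruent cubes $Q'$, of side $r/4$ or $2^{-m}r$, such that*

$$\sum_{Q'}|Q'|\Psi(Q')\le|Q|\Psi(Q).$$

*Proof:* Consider the division into cubes of side $\delta r$, where $\delta\le1/4$ is dyadic. Primes mark quantities belonging to $Q'$, and $\mathbb E$ denotes the average over the subcubes. The cubes $3Q'$ lie in $2Q$, cover $Q$, and overlap at most $3^n$ times. Hence, for every $v$,

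$$3^{-n}\|v\|_Q^2\le\mathbb E\|v\|_{3Q'}^2\le2^n\|v\|_{2Q}^2\le3^n\|v\|_{3Q}^2.\tag{13}$$

By Poincaré's inequality, (13) and (11), there is a constant $C_2$ such that

$$\mathbb E\,O'^2\le C_2^2\delta^2O^2.\tag{14}$$

Fix $\theta\in(0,1)$ such that $\log(4^62^n)+4^{-n}\log\theta<0$. We distinguish three cases.

- $\psi<1$: If $T'<T/2$, then $\|p-\langle p\rangle_{3Q}\|_{3Q'}>T/4$ by (12). By (13), the fraction of such cubes is at most $16\cdot3^nO^2/T^2=\psi^2/4$. On the other cubes, $\psi'\le2O'/(\psi_0T)$. Thus (14) gives
$$\mathbb E\psi'\le\psi^2/4+2C_2\delta\psi\le\psi/2,$$
provided that $\delta\le1/(8C_2)$.

- $\psi=1$ and $\|p-c\|_Q\ge\theta T$: By (13), (14) and $O\le T$,
$$\mathbb E\,O'^2\le3^nC_2^2\delta^2\theta^{-2}\,\mathbb E\,T'^2,\qquad\mathbb E\,T'^2>0.$$
So some subcube has $T'>0$ and $O'\le3^{n/2}C_2\delta\theta^{-1}T'$. For small $\delta$, this cube has $\psi'\le1/2$. Hence $\mathbb E\psi'\le1-\delta^n/2$.

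- $\psi=1$ and $\|p-c\|_Q<\theta T$: Here we take $\delta=1/4$. Every subcube has $T'\le2^nT$. At least one satisfies $3Q'\subset Q$, and therefore $T'\le2^n\theta T$. It follows that
$$\mathbb E\Psi'\le(4^62^n)^\tau\big(1-4^{-n}+4^{-n}\theta^\tau\big)\Psi.$$
The factor equals one at $\tau=0$, and its derivative there is negative by the choice of $\theta$. So it is at most one for small $\tau$.

Fix $\delta=2^{-m}$ small enough for the first two cases. In both of them, $\mathbb E\psi'\le(1-\delta^n/2)\psi$. Hölder's inequality and (13) give

$$\mathbb E\Psi'\le(\delta r)^{-6\tau}(\mathbb ET')^\tau(\mathbb E\psi')^{1-\tau}\le(3^{n/2}\delta^{-6})^\tau(1-\delta^n/2)^{1-\tau}\,\Psi.$$

This factor is also at most one for small $\tau$. ■

### 3.4. The level set estimate

We can now prove the main result.

**Theorem 6.** *Under Assumption 1, there is $\kappa\in(0,\sigma]$, depending only on $n$, $\sigma$ and the ellipticity bounds of $K$, such that*

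$$\int_{\{|p-c|\le\varepsilon\}}|u-u_d|\,dx\le C\varepsilon^\kappa$$

*for all $\alpha,\beta\ge0$, $c\in\mathbb R$ and $\varepsilon>0$. The constant $C$ is independent of these four parameters.*

*Proof:* We may assume that $\varepsilon$ is small. Put $Z:=\{|p-c|\le\varepsilon\}$ and $h:=\varepsilon^{1/6}$, and choose a dyadic number $r_0\in[h^{1/12},2h^{1/12})$.

Start with all dyadic cubes $Q$ of side $r_0$ for which $3Q$ is interior. They cover $\Omega$ up to a set of measure at most $Cr_0$. Since $\tau\le1/2$, each of them satisfies

$$\Psi\le r_0^{-6\tau}(T\psi)^\tau\le Cr_0^{-6\tau}(1+O^2).$$

The bound on $\|p\|_{L^2}$ therefore gives, independently of $c$,

$$\sum_Q|Q|\Psi(Q)\le Cr_0^{-6\tau}.\tag{15}$$

As long as the family contains a regular cube of side greater than $h$, divide it according to Lemma 5. This process terminates and preserves (15). We consider the three types of cubes in the final family.

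- *Flat cubes.* Lemma 4 applies with $\rho=2r_0^{\sigma/2}$. The integral of $|u-u_d|$ over their union is at most $Cr_0^{\sigma/4}$.

- *Rough cubes.* Summing over all dyadic cubes of side $r$, we have
$$\sum_Q|Q|(\operatorname{osc}_{3Q}v)^2\le Cr^{-n}\iint_{|x-x'|\le3\sqrt n\,r}|v(x)-v(x')|^2\le Cr^{2\sigma}\|v\|_{H^\sigma(\mathbb R^n)}^2.$$
Hence the rough cubes of side $r$ have total measure at most $Cr^\sigma$. Summation over dyadic $r\le r_0$ gives the bound $Cr_0^\sigma$.

- *Regular cubes.* Their sides satisfy $2^{-m}h<r\le h$. Thus $T\ge O>r^5\ge4\varepsilon$ for small $\varepsilon$. If $\psi<1$, then (12) gives $|p-\langle p\rangle_{3Q}|\ge T/2$ on $Z$, so that
$$|Z\cap Q|\le4\cdot3^n|Q|\,O^2/T^2\le\psi|Q|.$$
The bound $|Z\cap Q|\le\psi|Q|$ is trivial if $\psi=1$. Since $T/r^6\ge1/h$, we have $\psi\le h^\tau\Psi$. By (15), the part of $Z$ in regular cubes has measure at most $Ch^\tau r_0^{-6\tau}\le Ch^{\tau/2}$.

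Outside the flat cubes we use the Cauchy–Schwarz inequality and $\|u-u_d\|_{L^2}\le C$. Altogether,

$$\int_Z|u-u_d|\,dx\le Cr_0^{\sigma/4}+C\big(r_0^\sigma+h^{\tau/2}\big)^{1/2}.$$

The assertion follows with $\kappa=\min(\sigma/288,\tau/24)$. ■

In particular, $u=u_d$ almost everywhere on each level set of $p$.

## 4. Regularity and stability of solutions of $(\mathcal P)$

### 4.1. Uniform regularity

Where the bounds are inactive, the control can cross a given value only if $p$ crosses a corresponding level. Theorem 6 lets us charge most of these crossings to the data.

**Theorem 7.** *Under Assumption 1, and with $s:=\kappa/10$,*

$$\|u_{\alpha,\beta}\|_{H^s(\Omega)}\le C\qquad\text{for all }\alpha,\beta\ge0.$$

*Proof:* Extend all functions by zero. For $0<|z|\le1$, write $\delta_zv:=v(\cdot+z)-v$ and $D:=\Omega\cap(\Omega-z)$. Outside $D$, the function $\delta_zu$ is supported in a set of measure at most $C|z|$. Moreover,

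$$\int_D|\delta_zu|\,dx=\int_{-M}^M|E_t|\,dt,$$

where $E_t$ is the set of $x\in D$ for which $t$ lies strictly between $u(x)$ and $u(x+z)$.

Choose $c_t\in\partial g(t)$. Comparing $u(x)$ with $t$ in (3), we obtain

$$a\le t<u\ \Rightarrow\ p\ge c_t,\qquad\quad u<t\le b\ \Rightarrow\ p\le c_t.\tag{16}$$

For $\varepsilon,\eta>0$, put $F_t:=\{|p-c_t|\le\varepsilon,\ |u-u_d|>\eta\}$. By Theorem 6, $|F_t|\le C\varepsilon^\kappa/\eta$.

Let $x\in E_t$, and label the points $x,x+z$ as $x_1,x_2$ so that $u(x_1)<t<u(x_2)$. At least one of the following holds:

- $b(x_1)<t<b(x_2)$ or $a(x_1)<t<a(x_2)$;
- $|\delta_zp(x)|>\varepsilon$;
- $x_1\in F_t$ or $x_2\in F_t$;
- $u_d(x_1)-\eta<t<u_d(x_2)+\eta$.

Indeed, if the first alternative fails, (16) gives $p(x_1)\le c_t\le p(x_2)$. If the second also fails, then $|p-c_t|\le\varepsilon$ at both points. Failure of the third then implies the fourth.

We integrate these alternatives over $x$ and $t$. Using $\|\delta_zp\|_{L^2}\le C|z|$ and Assumption 1, we find

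$$\|\delta_zu\|_{L^1(\mathbb R^n)}\le C\big(|z|^\sigma+|z|^2\varepsilon^{-2}+\varepsilon^\kappa\eta^{-1}+\eta\big).$$

Take $\varepsilon=|z|^{1/2}$ and $\eta=|z|^{\kappa/4}$. Since $|u|\le M$, we get $\|\delta_zu\|_{L^2}^2\le C|z|^{\kappa/4}$. As $2s<\kappa/4$, this bounds the Gagliardo integral $\int\|\delta_zu\|_{L^2}^2|z|^{-n-2s}\,dz$. ■

Some smoothness of $u_d$ is necessary. For $\alpha=\beta=0$, every admissible control $v$ is optimal for the target $y_d=A^{-1}(v+f)$, and then $u_d=v$.

The proofs so far use only the convexity of $g$. Theorems 6 and 7 therefore hold, with the same constants, for every control cost $\int g(u)$ with convex $g:\mathbb R\to\mathbb R$.

### 4.2. Dependence on the cost parameters

Uniform regularity yields Hölder continuity in both parameters, up to and including $\alpha=0$.

**Theorem 8.** *Under Assumption 1, for all $\alpha,\alpha',\beta,\beta'\ge0$,*

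$$\|u_{\alpha,\beta}-u_{\alpha',\beta'}\|_{L^2}\le C\big(|\alpha-\alpha'|^{s/4}+|\beta-\beta'|^{s/(4+s)}\big).$$

*The states satisfy $\|y_{\alpha,\beta}-y_{0,\beta}\|_{L^2}\le C\alpha^{1/2+s/4}$.*

*Proof:* Put $u:=u_{\alpha,\beta}$, $v:=u_{\alpha',\beta'}-u$, $U:=\|v\|_{L^2}$ and $Y:=\|A^{-1}v\|_{L^2}$. Adding the two variational inequalities gives

$$Y^2+\alpha'U^2\le(\alpha-\alpha')(u,v)_{L^2}+|\beta-\beta'|\,\|v\|_{L^1}.\tag{17}$$

Since $s<1/2$, the domain of $A^{s/2}$ is $[L^2(\Omega),H_0^1(\Omega)]_s=H^s(\Omega)$. By Theorem 7, $A^{s/2}u$ and $A^{s/2}v$ are bounded in $L^2$. It suffices to vary one parameter at a time.

- $\beta=\beta'$ and $\delta:=\alpha'-\alpha>0$: Spectral interpolation gives
$$|(u,v)_{L^2}|\le C\|A^{-s/2}v\|_{L^2}\le CU^{1-s/2}Y^{s/2}.$$
With $X^2:=Y^2+\delta U^2$, inequality (17) implies $X^2\le C\delta^{1/2+s/4}X$. Hence $U\le C\delta^{s/4}$ and $Y\le C\delta^{1/2+s/4}$.

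- $\alpha=\alpha'$: Here $Y^2\le C|\beta-\beta'|U$. Spectral interpolation gives
$$U\le\|A^{s/2}v\|_{L^2}^{2/(2+s)}Y^{s/(2+s)}\le CY^{s/(2+s)}.$$
Thus $U\le C|\beta-\beta'|^{s/(4+s)}$. ■

This also gives an error bound for discretized problems that is uniform in $\alpha$.

**Corollary 9.** *Let $G_h$ be a linear operator on $L^2(\Omega)$ with $\|G_h-A^{-1}\|\le\delta$, where $0<\delta\le1$. Let $u^h$ solve $(\mathcal P)$ with state $G_h(u+f)$ and with $\alpha$ replaced by $\hat\alpha:=\max(\alpha,\sqrt\delta)$. Under Assumption 1,*

$$\|u^h-u_{\alpha,\beta}\|_{L^2}\le C\delta^{s/8}\qquad\text{for all }\alpha,\beta\ge0.$$

*Proof:* Let $\hat u:=u_{\hat\alpha,\beta}$ have adjoint state $\hat p$, and put $q:=G_h^\star(y_d-G_h(\hat u+f))$. Then $\|q-\hat p\|_{L^2}\le C\delta$. The variational inequalities give

$$\hat\alpha\|u^h-\hat u\|_{L^2}^2\le(q-\hat p,u^h-\hat u)_{L^2}.$$

Hence $\|u^h-\hat u\|_{L^2}\le C\sqrt\delta$, and Theorem 8 completes the proof. ■

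For linear finite elements for $-\Delta$ on shape-regular meshes of a convex polyhedron, one can take $\delta=Ch^2$.

### 4.3. The structural assumption and the placement of actuators

We now fix $\beta$ and write $u_\alpha$, $p_\alpha$ and $\mathcal A_\alpha:=\{u_\alpha\ne0\}$. Consider the following condition on the data: for some $\nu>0$,

$$\big|\{\min(|u_d-a|,|u_d|,|u_d-b|)\le\eta\}\big|\le C\eta^\nu\qquad\text{for all }\eta>0.\tag{18}$$

It holds, for instance, if $a,b$ are constant and $u_d$ is nonconstant and analytic near $\overline\Omega$, as in [15, Example 1].

**Corollary 10.** *Under Assumption 1 and (18),*

$$\big|\{0<\big||p_0|-\beta\big|\le\varepsilon\}\big|\le C\varepsilon^{\kappa\nu/(1+\nu)}.\tag{19}$$

*If also $u_d\notin[a,b]$ almost everywhere, then (1) holds with this exponent. If, in addition to Assumption 1 and (18), $\beta>0$ and $\min(-a,b)\ge a_0>0$, then there is $\gamma>0$ such that*

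$$|\mathcal A_\alpha\,\triangle\,\mathcal A_0|\le C\alpha^\gamma.$$

*Proof:* By (3), $u_0\in\{a,0,b\}$ wherever $|p_0|\ne\beta$. Theorem 6 with $c=\pm\beta$ therefore bounds the measure in (19) by $C\eta^\nu+C\varepsilon^\kappa/\eta$. Take $\eta=\varepsilon^{\kappa/(1+\nu)}$. On $\{|p_0|=\beta\}$ we have $u_0=u_d$, which proves the second assertion.

For the third, we may assume that $\alpha$ is small. On $\mathcal A_0\setminus\mathcal A_\alpha$ we have $|u_\alpha-u_0|\ge\min(a_0,|u_d|)$. By Theorem 8, this set has measure at most $C\eta^\nu+C\alpha^{s/2}\eta^{-2}$ for $\eta\le a_0$. Take $\eta=\alpha^{s/8}$.

On $\mathcal A_\alpha\setminus\mathcal A_0$, condition (3) gives $|p_0|\le\beta<|p_\alpha|$. Equality $|p_0|=\beta$ forces $u_d=u_0=0$ there, so by (18) it holds only on a null set. Up to a null set, therefore,

$$\mathcal A_\alpha\setminus\mathcal A_0\subset\{0<\beta-|p_0|\le\varepsilon\}\cup\{|p_\alpha-p_0|>\varepsilon\}.$$

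Theorem 8 gives $\|p_\alpha-p_0\|_{L^2}\le C\alpha^{1/2}$. Take $\varepsilon=\alpha^{1/4}$ and use (19). ■

## 5. Chattering of the actuator region

In this section, $A=-\Delta$ and $\beta>0$, and $u,p$ denote the solution for $\alpha=0$. We put

$$S_-:=\{p<\beta\},\qquad S_0:=\{p=\beta\},\qquad S_+:=\{p>\beta\}.$$

We call $x_0\in\Omega_j$ a *nondegenerate junction* if

- $u_d$ and $b$ are continuous near $x_0$, with $0<u_d(x_0)<b(x_0)$, and
- $0<|S_0\cap B|<|B|$ for every small ball $B$ centered at $x_0$.

Junctions at the level $-\beta$ are symmetric.

The essential boundary of a set consists of the points where the set has neither density zero nor density one. We use two theorems of Federer.

1. If the essential boundary of a measurable set is $\mathcal H^{n-1}$-null in a ball, then the set has zero or full measure in that ball. This follows from [10, 4.5.11] and the relative isoperimetric inequality.
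2. At $\mathcal H^{n-1}$-almost every point, a set of finite perimeter has density zero, has density one, or has blow-ups converging in $L^1_{loc}$ to a half-space [1, Theorems 3.59 and 3.61].

We also use that the weak derivatives of a Sobolev function vanish almost everywhere on its zero set [9].

**Lemma 11.** *Let $D$ be open and connected, and let $V\in W^{4,q}_{loc}(D)$ with $q>n$. Suppose that $V\ge0$, $\Delta^2V\le0$ and $|\{V=0\}|>0$. Then $V\equiv0$.*

*Proof:* We have $V\in C^3(D)$, and the set $\{V=\Delta V=0\}$ is nonempty and relatively closed. Let $x$ belong to it. Since $\Delta V$ is superharmonic, $\int_{B_r(x)}\Delta V\le0$ for small $r$. The spherical means of $V$ about $x$ are therefore nonincreasing in $r$. They start at zero and are nonnegative, so $V$ vanishes near $x$. Hence the set is also open. ■

**Theorem 12.** *Let $A=-\Delta$ and $\beta>0$, and let $x_0$ be a nondegenerate junction. For every sufficiently small ball $B$ centered at $x_0$,*

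$$\operatorname{Per}(\mathcal A_0;B)=\infty,\qquad u\notin BV(B),\qquad\lim_{\alpha\to0}\operatorname{Per}(\mathcal A_\alpha;B)=\infty.$$

*Proof:* Near $x_0$, the function $\Delta^2p=u_d-u$ is bounded. By the Calderón–Zygmund theory [16], locally $p\in W^{4,q}$ for all $q<\infty$ and $D^4p\in BMO$. In particular, $p(x_0)=\beta$. Take $B$ so small that these properties hold near $\overline B$, together with $p>0$ and $0<u_d<b$. Then, almost everywhere in $B$,

$$u=0\text{ on }S_-,\qquad u=u_d\text{ on }S_0,\qquad u=b\text{ on }S_+.\tag{20}$$

Suppose that $\mathcal A_0$, and hence $S_-$, has finite perimeter in $B$. By the two theorems above, the essential boundary of $S_0$ contains a point $x_1\in B$ at which $S_-$ has density zero or blows up to a half-space. Density one is excluded, since $S_0$ would then have density zero.

The density ratio of $S_0$ in $B_r(x_1)$ is continuous in $r$ and tends neither to zero nor to one. We can therefore choose $r_i\to0$ along which it tends to some $m_0\in(0,1)$. Put

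$$W_i(z):=r_i^{-4}\big(\beta-p(x_1+r_iz)\big).$$

For large $i$, the function $W_i$ and its derivatives up to order four vanish on a subset of $B_1$ of measure at least $m_0|B_1|/2$. The $BMO$ seminorms of $D^4W_i$ are bounded. The John–Nirenberg and Poincaré inequalities thus bound $W_i$ in $W^{4,q}(B_R)$ for each $R$, where we fix $q>n$.

Along a subsequence, $W_i\to W$ weakly in $W^{4,q}_{loc}(\mathbb R^n)$ and locally uniformly. We may also assume that the rescaled characteristic functions of $S_-,S_0,S_+$ converge weakly-$\star$ to $\chi_-,\chi_0,\chi_+$. These limits are nonnegative, sum to one, and satisfy $\int_{B_1}\chi_0=m_0|B_1|$. By (20),

$$\Delta^2W=-k_-\chi_-+k_+\chi_+,\qquad k_-:=u_d(x_1)>0,\quad k_+:=b(x_1)-u_d(x_1)>0.\tag{21}$$

Uniform convergence gives $\chi_-=1$ on $\{W>0\}$ and $\chi_+=1$ on $\{W<0\}$.

By the choice of $x_1$, we have $\chi_-=0$ on $H$ and $\chi_-=1$ outside $H$, where $H$ is $\mathbb R^n$ or an open half-space. Hence $W\le0$ and $\Delta^2W\ge0$ in $H$. Furthermore, $W$ vanishes on $\{\chi_0>0\}$, a subset of $H$ of positive measure. Lemma 11, applied to $-W$, gives $W=0$ in $H$. By (21), $\chi_+=0$ in $H$, and hence everywhere. Both possibilities for $H$ now lead to a contradiction.

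- If $H=\mathbb R^n$, then $\chi_0\equiv1$, contrary to $m_0<1$.
- If $H$ is a half-space, then $W\ge0$ and $\Delta^2W\le0$ in $\mathbb R^n$. Lemma 11 gives $W\equiv0$, although $\Delta^2W=-k_-$ outside $H$.

Thus $\operatorname{Per}(\mathcal A_0;B)=\infty$. By (20), $\{u>t\}$ agrees with $\mathcal A_0$ in $B$ for all small $t>0$. The coarea formula gives $u\notin BV(B)$.

Finally, $u_\alpha\to u$ and $p_\alpha\to p$ in $L^2$. In $B$ we have $u>0$ on $\mathcal A_0$ and $|p|<\beta$ off $\mathcal A_0$. Therefore $|(\mathcal A_\alpha\triangle\mathcal A_0)\cap B|\to0$, and lower semicontinuity of the perimeter proves the last assertion. ■

Nondegenerate junctions occur for a large class of targets.

**Corollary 13.** *Let $A=-\Delta$, and let Assumption 1 hold with the single subdomain $\Omega$. Suppose that $y_d\in H_0^1(\Omega)$, and that $u_d$ and $b$ are continuous with $0<u_d<b$ in $\Omega$. Then, for every sufficiently small $\beta>0$, the solution for $\alpha=0$ has a nondegenerate junction. In particular, its actuator region has infinite perimeter.*

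*Proof:* The target is reachable, so $u_{0,0}=u_d$. By Theorem 8, $u_{0,\beta}\to u_d$ in $L^2$ as $\beta\to0$.

On $\{p=-\beta\}$ we have $u_d=u\le0$, so this set is null. If $S_0$ were also null, then $u\in\{a,0,b\}$, and hence $|u-u_d|\ge\min(u_d,b-u_d)$ almost everywhere. This is impossible for small $\beta$. On the other hand, $S_0$ does not have full measure, because $p\in H_0^1(\Omega)$.

The points near which $S_0$ is null and those near which it has full measure form two disjoint open sets. Neither is all of $\Omega$. Since $\Omega$ is connected, some point belongs to neither, and it is a nondegenerate junction. ■

For radial data on a ball the solution is radial, so the actuator region in Corollary 13 then has infinitely many concentric layers.

We conclude with an upper bound for the exponent. In the ball $B$ of Theorem 12, let $d(x)$ be the distance to the set where $p-\beta$ and its derivatives up to order three vanish. This set agrees with $S_0\cap B$ up to a null set. Poincaré's inequality in $L^1$, applied to $\min(1,d/r)$, gives $|\{0<d<r\}\cap B|\ge cr$ for small $r$, with $c>0$. Since $p\in C^{3,t}(\overline B)$ for every $t\in(0,1)$, we also have $|p-\beta|\le C_td^{3+t}$. Hence, for small $\varepsilon$,

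$$|\{0<|p-\beta|\le\varepsilon\}\cap B|\ge c_t\,\varepsilon^{1/(3+t)}.$$

By (20), $|u-u_d|$ is bounded away from zero on this set. Thus (2) cannot hold in general with an exponent greater than $1/4$, even for smooth data. Whether every exponent below $1/4$ is admissible for smooth data remains open.
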